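# Qubit guesswork by sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avirmed, Niinomi, and Dall'Arno showed that a branch and bound algorithm computes exactly the guesswork of any qubit classical-quantum channel, for a uniform prior and a balanced cost function. They also bounded the number of query orders it examines in terms of the symmetries of the channel. We give a short, self-contained proof of their theorem, with an ill-defined sum in the bounding rule repaired. All four symmetry cases follow from sorting the likelihoods of a single measurement outcome. Under the same assumptions, sorting also yields an optimal query order in polynomially many arithmetic operations.

## 1 Introduction

Guesswork [1, 2] is a game between two parties. Alice draws a label from an alphabet of size $N$, and Bob names labels one after another until he finds hers. He then pays a cost determined by the number of attempts. With quantum side information [3–8], Bob first receives a state $\boldsymbol\sigma(m)$ that depends on Alice's label $m$, and measures it to decide the order of his queries.

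How many of the $N!$ orders must be examined to find Bob's least expected cost? For qubit states, a uniform prior, and a balanced cost function, Theorem 1 of Ref. [8] gives an upper bound through a branch and bound (BB) algorithm. It suffices to examine $(N-1)!$ orders under a transitive symmetry, $N!!$ under central symmetry, and $(N-2)!!$ under both.

The proof in Ref. [8] has three ingredients.

1. An optimality criterion from Ref. [7] (see also Ref. [9]) turns the problem into the maximization of the norm of an operator.
2. The covariance of that operator handles transitivity.
3. A "Bayes lemma" handles central symmetry. It is proved by reordering each of the $N!$ outcomes of a measurement, coarse graining the measurement, and establishing a majorization relation.

The symmetry reductions originate in Refs. [5, 6]. Lemma 2 of Ref. [6] proves them for distinct states, orthogonal symmetries, and the identity cost, and it too relies on the Bayes lemma.

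Here we keep the argument of Ref. [7] behind the first ingredient, which for qubits can be written out in a few lines, and we replace the other two. The norm in question is attained on a single effect. Once that effect is fixed, only $N$ real numbers remain, namely its likelihoods. Transitivity lets us choose which label is the most likely, and central symmetry makes the list symmetric about its midpoint. One sorting therefore respects both constraints. The optimality of sorting is classical [1, 10]; the simplification comes from applying it to one effect instead of a whole measurement. The argument needs no coarse graining, no majorization, and no proof that the symmetries preserve the norm. It also covers tied likelihoods, tied costs, and repeated states.

Section 2 fixes the notation. Section 3.1 contains the only lemma (Lemma 1), which holds in any dimension. Section 3.2 recalls the algorithm and proves the theorem (Theorem 1), including the validity of pruning. It ends with a polynomial algorithm for the same problem (Corollary 1), which the theorem does not use. Section 4 concludes.

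## 2 Formalization

Let $\mathcal M$ be a set of $N$ labels and $\mathcal H$ a Hilbert space of finite dimension $d$. We take $N\ge2$, since for $N=1$ there is nothing to optimize. A classical-quantum (c-q) channel $\boldsymbol\sigma$ assigns to each $m\in\mathcal M$ a density operator $\boldsymbol\sigma(m)$ on $\mathcal H$. An *effect* is an operator $P$ with $0\le P\le\mathbb 1$, and its *likelihoods* are

$$x_P(m):=\operatorname{Tr}[P\boldsymbol\sigma(m)].$$

A *numbering* is a bijection $\mathbf n:\{1,\dots,N\}\to\mathcal M$. Bob's strategy is a measurement $\boldsymbol\pi$, that is, a family of effects $\boldsymbol\pi(\mathbf n)$ indexed by numberings and summing to $\mathbb 1$. For a cost function $\gamma:\{1,\dots,N\}\to\mathbb R$ and the uniform prior, his expected cost is

$$G^\gamma(\boldsymbol\sigma,\boldsymbol\pi):=\frac1N\sum_{\mathbf n}\sum_{t=1}^N\gamma(t)\operatorname{Tr}\big[\boldsymbol\pi(\mathbf n)\,\boldsymbol\sigma(\mathbf n(t))\big].\tag{1}$$

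The guesswork $G^\gamma_{\min}(N^{-1},\boldsymbol\sigma)$ is the minimum of Eq. (1) over $\boldsymbol\pi$. Throughout, $\|\cdot\|$ is the trace norm.

## 3 Main results

### 3.1 Arbitrary dimensional case

We begin with the symmetry hypotheses of Ref. [8], keeping only the consequences that we need. Let $\mathcal G$ be a group of permutations of $\mathcal M$.

**Covariance.** The channel is $\mathcal G$-covariant if $\boldsymbol\sigma\circ g=R_g\circ\boldsymbol\sigma$ for a representation of $\mathcal G$ by statistical morphisms $R_g$ [11]. By the definition of such morphisms, the statistics of any measurement on $R_g\circ\boldsymbol\sigma$ are reproduced by some measurement on $\boldsymbol\sigma$. Apply this to the measurement $(P,\mathbb 1-P)$. For any effect $P$ and any $g\in\mathcal G$, it gives an effect $Q$ with

$$x_Q=x_P\circ g.\tag{2}$$

**Transitivity.** If $\mathcal G$ is transitive, then for any $m,m'$ there is $g\in\mathcal G$ with $\boldsymbol\sigma(g(m))=\boldsymbol\sigma(m')$.

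**Central symmetry.** If $\boldsymbol\sigma$ is centrally symmetric (CS), then $\boldsymbol\sigma\circ g=2\mathbb 1/d-\boldsymbol\sigma$ for some $g\in\mathcal G$. Since $g$ is a bijection, the states $\rho$ and $2\mathbb 1/d-\rho$ have equally many labels. We can thus fix a division of the labels into pairs of *partners* $\{m,\overline m\}$ with

$$\boldsymbol\sigma(m)+\boldsymbol\sigma(\overline m)=2\mathbb 1/d.\tag{3}$$

The labels of $\mathbb 1/d$ are paired among themselves, and one of them is left over when $N$ is odd. For injective $\boldsymbol\sigma$, the partner of $m$ is $g(m)$.

Call a numbering $\mathbf n$ *feasible* if it meets whichever of the following conditions apply.

- If $\boldsymbol\sigma$ is CS, then $\mathbf n(t)$ and $\mathbf n(N+1-t)$ are partners for all $t\le N/2$.
- If $\mathcal G$ is transitive, then $\mathbf n(1)=m_0$. Here $m_0$ is any label fixed in advance (any paired label in the CS case).

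**Lemma 1 (Sorting).** *For any $\mathcal G$-covariant c-q channel $\boldsymbol\sigma$ and any effect $P$, there exist an effect $Q$ and a feasible numbering $\mathbf n^*$ such that*

$$x_Q(\mathbf n^*(1)),\ \dots,\ x_Q(\mathbf n^*(N))$$

*is the list of the likelihoods of $P$ in non-increasing order.*

*Proof.* If $\mathcal G$ is transitive, let $m_1$ maximize $x_P$, choose $g$ with $\boldsymbol\sigma(g(m_0))=\boldsymbol\sigma(m_1)$, and take $Q$ from Eq. (2). Then $x_Q$ is a rearrangement of $x_P$ and is largest at $m_0$. Otherwise take $Q=P$.

Now repeatedly put an unused label with the largest $x_Q$ in the first free position, beginning with $m_0$ in the transitive case. If $\boldsymbol\sigma$ is not CS, this finishes the proof.

If $\boldsymbol\sigma$ is CS, choose only among paired labels, and each time put the partner in the last free position. A leftover label goes in the middle. By Eq. (3), the likelihoods of two partners average to $c:=\operatorname{Tr}[Q]/d$. Hence the first $\lfloor N/2\rfloor$ likelihoods are non-increasing and at least $c$. The middle one, if there is one, equals $c$. The remaining ones are the reflections of the first about $c$, in reverse order. The whole list is therefore non-increasing. $\square$

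### 3.2 The qubit case

From now on $d=2$. Let $\overline\gamma$ be the average of $\gamma$, and let $\gamma_0:=\gamma-\overline\gamma$. A non-increasing cost function is *balanced* if $\gamma_0(N+1-t)=-\gamma_0(t)$ for all $t$. Permuting the values of $\gamma$ only relabels the outcomes in Eq. (1), so this setting includes the usual cost $\gamma(t)=t$. As in Refs. [7, 8], put

$$E(\mathbf n):=\frac2N\sum_{t=1}^N\gamma_0(t)\,\boldsymbol\sigma(\mathbf n(t)).$$

Let $j=1$ if $\mathcal G$ is transitive and $j=0$ otherwise. Let $s=2$ if $\boldsymbol\sigma$ is CS and $s=1$ otherwise. A feasible numbering is determined by its first $h:=\lfloor N/s\rfloor$ entries.

**Definition 1 (BB algorithm [8]).** The algorithm maximizes the objective $\|E(\mathbf n)\|$ over feasible numberings by searching the following tree.

- A node of depth $r$, where $j\le r\le h$, is a nonempty set consisting of all feasible numberings with prescribed $\mathbf n(1),\dots,\mathbf n(r)$. The root has depth $j$ and the leaves have depth $h$.
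- Branching splits a node according to the value of $\mathbf n(r+1)$.
- A node is discarded if an objective value already found is at least

$$\mathtt{bound}:=s\left(\Big\|\sum_{t=1}^{r}\gamma_0(t)\,\boldsymbol\sigma(\mathbf n(t))\Big\|+\sum_{t=r+1}^{h}|\gamma_0(t)|\right).\tag{4}$$

The leaves are shared as evenly as possible among $C$ computing units. The output is $\overline\gamma-\frac12\|E(\mathbf n^*)\|$, where $\mathbf n^*$ is the best leaf found.

Two points concern the reading of Ref. [8]. First, Eq. (4) is the rule printed there when $\boldsymbol\sigma$ is CS. In the other case, the printed upper limit of the last sum has a zero denominator. We use the limit $N$ and insert absolute values, without which the bound at depth zero would vanish.

Second, Ref. [8] measures time by counting leaves and dividing by the number of units. We do the same: $T_C(\boldsymbol\sigma)$ is the number of leaves evaluated, divided by $C$.

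**Theorem 1 (Theorem 1 of Ref. [8]).** *For any balanced non-increasing cost function $\gamma$ and any $\mathcal G$-covariant qubit c-q channel $\boldsymbol\sigma$ on $N$ labels, the BB algorithm returns the exact value*

$$G^\gamma_{\min}(N^{-1},\boldsymbol\sigma)=\overline\gamma-\frac12\max_{\mathbf n}\|E(\mathbf n)\|,\tag{5}$$

*and its time on $C$ units satisfies*

$$T_C(\boldsymbol\sigma)\le\frac1C\begin{cases}N!&\text{always},\\ (N-1)!&\text{if $\mathcal G$ is transitive},\\ N!!&\text{if $\boldsymbol\sigma$ is CS},\\ (N-2)!!&\text{if both hold}.\end{cases}$$

*Proof.* **The value.** Each $E(\mathbf n)$ is a traceless Hermitian $2\times2$ matrix, so its eigenvalues are $\pm\frac12\|E(\mathbf n)\|$. With $\mu:=\frac12\max_{\mathbf n}\|E(\mathbf n)\|$, we thus have $E(\mathbf n)\ge-\mu\mathbb 1$. The probabilities in Eq. (1) sum to one, so

$$G^\gamma(\boldsymbol\sigma,\boldsymbol\pi)=\overline\gamma+\frac12\sum_{\mathbf n}\operatorname{Tr}[\boldsymbol\pi(\mathbf n)E(\mathbf n)]\ \ge\ \overline\gamma-\mu .$$

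Choose a numbering $\mathbf n_0$ and a rank-one projector $P$ with $\operatorname{Tr}[PE(\mathbf n_0)]=\mu$. Since $\gamma$ is balanced, reversing a numbering changes the sign of $E$. The measurement that assigns $\mathbb 1-P$ to $\mathbf n_0$ and $P$ to its reverse therefore attains equality. This proves Eq. (5).

**Some leaf is optimal.** Apply Lemma 1 to this $P$. Then

$$\mu=\frac2N\sum_t\gamma_0(t)\,x_P(\mathbf n_0(t))\le\frac2N\sum_t\gamma_0(t)\,x_Q(\mathbf n^*(t))=\operatorname{Tr}[QE(\mathbf n^*)]\le\frac12\|E(\mathbf n^*)\|.\tag{6}$$

The first inequality is the rearrangement inequality [10]: swapping adjacent entries $a<b$ in positions $t,t+1$ changes the sum by $(\gamma_0(t)-\gamma_0(t+1))(b-a)\ge0$. The second holds because $0\le Q\le\mathbb 1$. So the feasible numbering $\mathbf n^*$ attains the maximum in Eq. (5).

**Pruning is safe.** For Hermitian $X$ with eigenvalues $\lambda_1,\lambda_2$, the traceless part $X^\circ:=X-\operatorname{Tr}[X]\mathbb 1/2$ satisfies $\|X^\circ\|=|\lambda_1-\lambda_2|\le\|X\|$. For feasible $\mathbf n$,

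$$E(\mathbf n)=\frac{2s}N\Big(\sum_{t=1}^h\gamma_0(t)\,\boldsymbol\sigma(\mathbf n(t))\Big)^{\!\circ}.\tag{7}$$

For $s=1$ this is the definition of $E$. For $s=2$ it follows by adding the terms $t$ and $N+1-t$ and using Eq. (3); a middle term has weight zero. Since $2/N\le1$ and states have norm one, the triangle inequality gives $\|E(\mathbf n)\|\le\mathtt{bound}$ at every node containing $\mathbf n$. No discarded node can improve on a value already found, so the output is Eq. (5).

**Counting.** A node of depth $r$ has $s(h-r)$ children, so the number of leaves is

$$L=s^{h-j}(h-j)!.$$

This equals $(N-j)!$ for $s=1$, and $(2h-2j)!!\le(N-2j)!!$ for $s=2$. Since $T_C(\boldsymbol\sigma)\le L/C$, the four bounds follow. $\square$

Other ways of counting give nearly the same bounds. No unit receives more than $\lceil L/C\rceil$ leaves, and the whole tree has $\sum_{i=0}^{h-j}L/(s^i\,i!)<eL$ nodes.

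The proof also applies to any bounding rule that is at least the objective on every numbering in the node. For example, Eq. (7) shows that one may sharpen Eq. (4) by taking the traceless part inside the norm and multiplying the whole bound by $2/N$.

Eq. (6) says more than the theorem needs: only numberings that sort the Bloch vectors along some direction matter. Such orders are known as sweeps [12]. Enumerating them through a hyperplane arrangement is a standard method for convex maximization in fixed dimension [13, 14], and here it gives the following.

**Corollary 1 (Polynomial search).** *For any balanced non-increasing $\gamma$ and any qubit c-q channel given by its Bloch vectors $v(m)$, a numbering attaining the maximum in Eq. (5) can be found with $O(N^5\log N)$ exact arithmetic operations and comparisons.*

*Proof.* Let $u$ be the Bloch vector of the projector $P$ above, so that $x_P(m)=(1+u\cdot v(m))/2$. By Eq. (6) with $Q=P$, every numbering that lists $u\cdot v(m)$ in non-increasing order is optimal.

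Let $D$ consist of the nonzero differences $v(m)-v(m')$ and the six signed coordinate vectors. The planes through the origin orthogonal to the elements of $D$ cut $\mathbb R^3$ into closed, pointed, three-dimensional cones. Let $K$ be one that contains $u$. All interior points of $K$ order the Bloch vectors in the same way. By continuity this order is also sorted along $u$, and hence is optimal.

Choose a facet of $K$, with inward normal $a\in D$, and an edge of that facet. Since $D=-D$, the edge has direction $a\times b$ for some $b\in D$. One of the vectors $\pm a\times(a\times b)$ points from the edge into the facet. With this sign,

$$a\times b\ \pm\ \varepsilon\,a\times(a\times b)\ +\ \varepsilon^2a$$

is interior to $K$ for all small $\varepsilon>0$. Sorting along it amounts to sorting lexicographically the triples

$$\big((a\times b)\cdot v(m),\ \ \pm(a\times(a\times b))\cdot v(m),\ \ a\cdot v(m)\big).$$

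Try all $O(N^4)$ choices of $(a,b,\pm)$, at a cost of $O(N\log N)$ each. Keep the numbering with the largest value of $\big|\sum_t\gamma_0(t)v(\mathbf n(t))\big|^2=\frac{N^2}{4}\|E(\mathbf n)\|^2$. $\square$

## 4 Conclusion and outlooks

We proved the correctness of the BB algorithm of Ref. [8] and its four time bounds by sorting the likelihoods of one effect. The same observation shows that the quadratic assignment instances arising from qubit guesswork [6, 7], with uniform prior and balanced cost, can be solved in polynomially many arithmetic operations. The general quadratic assignment problem, by contrast, is NP-hard.

Lemma 1 holds in every dimension, but our derivation of Eq. (5) uses the fact that each $E(\mathbf n)$ has just two eigenvalues, which are opposite. This fails in general for higher dimensions or non-uniform priors, and the present argument does not settle those cases.
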